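# Sharp Corruption Thresholds for Efficient Bradley–Terry Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores learned from pairwise comparisons can be manipulated by forging the comparisons. Agarwal, Agarwal, Khanna and Patil (2020) studied an attacker who inserts, deletes or overwrites a fraction $\gamma$ of the records at every item. On a random comparison graph with $n$ items and average degree $d$, they showed that the scores are identifiable up to $\gamma=1/4$, but their polynomial-time algorithm requires $\gamma=O(\log d/\log n)$. We close this gap. One convex program tolerates every $\gamma<1/4$ at logarithmic degree, and for each fixed $\gamma$ its error has the minimax order. It also recovers the scores on any graph in which honest records form a majority of every cut. We then locate a second threshold. For every $\gamma<1/2$, a polynomial-time algorithm returns a constant-size list that contains an accurate score vector, and a constant number of trusted pairs suffices to select one. Above $1/2$, any such list must be exponentially long.

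## 1 Introduction

**Manipulation of rankings.** The Bradley–Terry model (Bradley and Terry 1952) turns pairwise comparisons into scores for players, products and language models. Those being ranked often have both a motive and an opportunity to alter the data. The comparisons are also sparse, since each item meets only a few others. A forged record then need not lie on any short cycle that would expose it.

**Corrupted comparison graphs.** Agarwal et al. (2020) characterized identifiability under corruption by a *cut-majority* condition: every cut must contain more honest than forged records. On an Erdős–Rényi graph, with a fraction $\gamma$ corrupted at each item, this gives the threshold $\gamma=1/4$. Their efficient algorithm removes inconsistent short cycles and tolerates $\gamma=O(\log d/\log n)$. That rate tends to zero whenever $d=n^{o(1)}$. Their work leaves open whether efficient algorithms can reach the identifiability threshold, either on sparse random graphs or on arbitrary graphs with cut majority.

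**Objective.** We determine how much corruption a polynomial-time learner can tolerate, and what accuracy it can reach with $L$ comparisons per edge. We ask this both for a single estimate and for a short list of candidates.

**Contributions.** We answer both open questions affirmatively (Theorem 1 and Corollary 3). On random graphs of logarithmic degree, our upper and lower bounds give the following picture for fixed $\gamma$. All upper bounds are attained in polynomial time.

| Corruption rate | Output | Root-mean-square error |
|---|---|---|
| $\gamma<1/4$ | one vector | $\Theta\big((\gamma+d^{-1/2})/\sqrt L\big)$ |
| $1/4<\gamma<1/2$ | a list of constant size | $\Theta(1/\sqrt L)$ |
| $\gamma>1/2$ | any list of size $e^{o(n)}$ | $\Omega(1)$ |

For $\gamma=1/2-\varepsilon$ with $\varepsilon$ small, we also find how the optimal list error grows. It is of order $\min\{1,\sqrt{\log(1/\varepsilon)/L}\}$.

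## 2 Preliminaries

The items $V=\{1,\dots,n\}$ have unknown scores $s^*\in[0,B]^n$, where $B\ge1$ is known. Let $\sigma(t)=1/(1+e^{-t})$ and $t^*_{uv}=s^*_u-s^*_v$. Each edge $uv$ of a comparison graph $G$ carries an independent record
$$X_{uv}\sim\mathrm{Bin}(L,\sigma(t^*_{uv})),\qquad X_{vu}=L-X_{uv}.$$
Only score differences matter, so we measure error by
$$\operatorname{dist}(s,s')=\min_{a\in\mathbb R}\Big(\frac1n\sum_u(s_u-s'_u-a)^2\Big)^{1/2}.$$

Write $e(S,S')$ for the number of edges of $G$ between disjoint sets $S$ and $S'$. Let $\operatorname{vol}(S)$ be the sum of the degrees in $S$, and let $\pi(S)=\operatorname{vol}(S)/\operatorname{vol}(V)$. The graph has *conductance* at least $\phi$ if $e(S,S^c)\ge\phi\operatorname{vol}(S)$ whenever $\pi(S)\le1/2$.

Let $A$ be the adjacency matrix. We call $G$ *$(d,\lambda)$-typical* if
$$|\deg(u)-d|\le\lambda d\ \text{ for all }u,\qquad \big\|A-\tfrac dn\mathbf 1\mathbf 1^\top\big\|\le\lambda d.$$
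By the Chernoff and matrix Bernstein inequalities (Tropp 2012), $G(n,d/n)$ is $(d,\lambda)$-typical with probability $1-O(1/n)$ when $d\ge C\lambda^{-2}\log n$. For a typical graph, applying $e(S,S^c)=\operatorname{vol}(S)-\mathbf 1_S^\top A\mathbf 1_S$ to the smaller side of a cut gives
$$e(S,S^c)\ge(\tfrac12-2\lambda)\,d\min\{|S|,|S^c|\}.\tag{1}$$
Its conductance is therefore at least $(\frac12-2\lambda)/(1+\lambda)\ge\frac12-3\lambda$.

## 3 Related Works

Without corruption, the optimal error on random graphs is of order $1/\sqrt{dL}$ (Negahban, Oh and Shah 2017). Recent work allows an adversary to influence which pairs are compared while the outcomes stay honest (Yang et al. 2024; Lee, Makur and Singh 2026; Yang and Ma 2026). Datar, Rajkumar and Augustine (2022) consider a minority of malicious voters. In our setting, all comparisons on an edge may be forged.

Ranking by $\ell_1$ minimization was studied by Jiang et al. (2011) and by Osting, Darbon and Osher (2013). With exact probabilities, our cut argument is an instance of the standard analysis of $\ell_1$ decoding (Candès and Tao 2005). For finite $L$ we use a bounded-influence estimator in the sense of Huber (1964), built from the mid-$p$ value of Lancaster (1961). Related synchronization problems have been treated by truncated least squares (Huang et al. 2017) and by message passing on cycles (Lerman and Shi 2022).

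List recovery and selection with trusted data follow the framework of Charikar, Steinhardt and Valiant (2017). Our list algorithm draws on work on unique games on expanders and their label-extended graphs (Arora et al. 2008; Kolla 2011). That work concerns almost satisfiable instances, whereas nearly half of our constraints may be false. Lemma 10 is a variant of the local-to-global argument of Barak, Raghavendra and Steurer (2011); see also Anderson et al. (2025). We also use semidefinite reweighting, as Yang et al. (2024) do, the sampling idea of Arora, Karger and Karpinski (1995), and the interval rule of Lepski (1990).

The closest work is Agarwal et al. (2020). The corruption model, the cut-majority condition and the identifiability threshold $1/4$ are theirs. To our knowledge, their rate $O(\log d/\log n)$ is the best previous guarantee for an efficient algorithm in this model.

## 4 Threat Model

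**Learner.** The learner receives a graph $H$ with records $\tilde X_{uv}=L-\tilde X_{vu}\in\{0,\dots,L\}$. It knows $B$ and $L$, but not $G$. The list algorithm is also given $d$ and an upper bound on the corruption rate.

**Attacker.** The attacker sees $G$, $s^*$ and all the records, and then chooses a set $T$ of pairs. On each pair in $T$ it overwrites the record, deletes it, or inserts a new one. Edges of $H$ in $T$ are *forged*, and the others are *honest*. We use three conditions on an attack.

- It is *$\gamma$-bounded* if every item $u$ lies in at most $\gamma\deg_G(u)$ pairs of $T$.
- It satisfies *cut majority* if every nontrivial cut contains more honest than forged edges.
- It has *load* at most $\beta$ if, in every cut,
$$\#\text{overwritten}+\tfrac12(\#\text{inserted}+\#\text{deleted})\le\beta\,e(S,S^c).$$

For connected $G$, cut majority is equivalent to load below $1/2$. A $\gamma$-bounded attack on a graph of conductance $\phi$ has load at most $\gamma/\phi$.

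**Conventions.** The letters $c,C$ denote positive constants that depend only on $B$. Running times count real arithmetic operations, with eigendecomposition as a polynomial-time primitive.

## 5 Recovery from Corrupted Comparisons

The proofs of the results in this section are in the Appendix.

### 5.1 Minimum Cost Repair

Under maximum likelihood, a forged record can pull on the scores with constant force, while an honest record pulls back only in proportion to the error. We use a loss under which an honest record reaches nearly full force at error of order $1/\sqrt L$.

Let $Y_t\sim\mathrm{Bin}(L,\sigma(t))$ and define
$$\psi(k,t)=\mathbb E\operatorname{sign}(Y_t-k),\qquad\rho(k,t)=\int_0^t\psi(k,r)\,dr.$$
The function $\psi$ takes values in $[-1,1]$ and is nondecreasing in $t$. It satisfies $\psi(L-k,-t)=-\psi(k,t)$, and $\mathbb E\,\psi(X_{uv},t^*_{uv})=0$ by symmetry. Our estimator solves the convex program
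$$\min_{s\in[0,B]^n}\ \mathcal L(s)=\sum_{uv\in H}\rho(\tilde X_{uv},s_u-s_v).\tag{2}$$
It needs no knowledge of the corruption rate.

The loss is an $\ell_1$ cost of repairing a record. Let $Z_{(1)}\le\dots\le Z_{(L)}$ be the order statistics of $L$ independent standard logistic variables. Then $Y_t$ has the law of $\#\{i:Z_{(i)}\le t\}$. Hence, for $0<k<L$,
$$\rho(k,t)=\tfrac12\,\mathbb E\big[|t-Z_{(k)}|+|t-Z_{(k+1)}|\big]+\text{const}.$$
For $L=1$, program (2) is ordinary maximum likelihood.

Call $\hat s\in[0,B]^n$ *near-stationary* if
$$\partial_u\mathcal L(\hat s)\le\tfrac1{2n}\ \text{ when }\hat s_u>0,\qquad\partial_u\mathcal L(\hat s)\ge-\tfrac1{2n}\ \text{ when }\hat s_u<B.$$
Projected gradient descent finds such a point in time polynomial in $n$ and $L$ (Appendix B). Throughout, $\Delta=\hat s-s^*$.

**Theorem 1.** *For any graph $G$, the following holds with probability at least $1-1/n$. Under every attack that satisfies cut majority, every near-stationary point has*
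$$\max_{u,v}|\Delta_u-\Delta_v|\le Cn\sqrt{\log n/L}.$$

So cut majority alone permits efficient recovery to any accuracy from polynomially many comparisons. Expansion gives a much better rate, for every $L\ge1$.

**Theorem 2.** *Let $G$ have conductance at least $\phi$ and minimum degree at least $d$. Let $\kappa>0$ and $0\le\beta\le1/2-\kappa$, and suppose that $\phi d\ge36\kappa^{-2}\log(en^2)$. The following holds with probability at least $1-2/n$, for every attack of load at most $\beta$ and every near-stationary point. If $a_0$ is a $\pi$-median of $\Delta$, then for all $r\in(0,1)$,*
$$\pi\{u:|\Delta_u-a_0|>Q(r)\}\le2r,\qquad Q(r)=\frac{C\log(e/r)}{\kappa^2\phi\sqrt L}\left(\beta+\sqrt{\frac{\log(e/r)}{\phi d}}\right).$$

**Corollary 3.** *Let $\gamma\le1/4-\varepsilon$, and let $G\sim G(n,d/n)$ with $d\ge C\varepsilon^{-2}\log n$. With probability $1-O(1/n)$, under every $\gamma$-bounded attack, every near-stationary point satisfies*
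$$\operatorname{dist}(\hat s,s^*)\le\frac{C}{\varepsilon^2}\cdot\frac{\gamma+d^{-1/2}}{\sqrt L}.$$

### 5.2 List Recovery

Above $1/4$, forged edges can outnumber honest ones in a balanced cut. Below $1/2$, however, the honest edges still form an expander and hold a majority at each item. These two facts suffice for a short list.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $0<\varepsilon<1/2$ and $\gamma\le1/2-\varepsilon$, and let $G\sim G(n,d/n)$ with $d\ge\varepsilon^{-K}\log n$. With probability $1-O(1/n)$ over the clean data, the following holds under every $\gamma$-bounded attack. Algorithm 1 runs in time $\operatorname{poly}(n,L,1/\varepsilon)$ and, with probability at least $\exp(-\varepsilon^{-K})$, returns $\hat s$ with*
$$\operatorname{dist}(\hat s,s^*)\le C\sqrt{\log(1/\varepsilon)/L}.\tag{3}$$
*Hence a list of $\lceil\exp(\varepsilon^{-K})\log(1/\delta)\rceil$ independent outputs contains such a vector with probability at least $1-\delta$.*

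The idea is as follows. If the scores of an item's neighbors were known, a majority vote would reveal its own score. Voting is a linear operator on (item, score) pairs. After its small eigenvalues are removed, its action on the true scores can be estimated from the scores of a constant number of items. We show that those few scores can be guessed with constant probability.

The algorithm uses the following parameters. Each is polynomially related to $\varepsilon$.
$$\eta=\frac{\varepsilon}{100},\quad\xi=\frac{\varepsilon\eta}8,\quad J=\Big\lceil\frac2\xi\Big\rceil,\quad\tau=\frac{\varepsilon\sqrt\eta}{24},\quad\lambda=\frac{\tau^2}{4J^2},$$
$$F=\frac{32J^2}{\tau^2},\quad\alpha=\frac1{640F^2},\quad\nu=\frac{\varepsilon\alpha}8,\quad k=\Big\lceil\frac{2F^2}{\tau^2}\Big\rceil.$$
Also set $h=\sqrt{\log(2/\eta)/L}\,/\sigma'(B)$ and $q=2\lceil B/h\rceil+9$. For $\Lambda\subseteq V\times\mathbb Z_q$, let
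$$\Lambda^+=\{(u,x+i):(u,x)\in\Lambda,\ |i|\le2\}.$$

**Algorithm 1.**

1. **Round.** For $uv\in H$, let $t_{uv}$ be $\sigma^{-1}(\tilde X_{uv}/L)$ clipped to $[-B,B]$. Let $y_{uv}$ be the integer nearest to $t_{uv}/h$, with ties broken toward zero.

2. **Reweight.** For $j=1,\dots,J+1$, maximize $\sum_{u,v}\min\{Z_{uv},\mathbf 1[uv\in H]\}$ over symmetric, entrywise nonnegative matrices $Z$ with $\|Z-j\frac dn\mathbf 1\mathbf 1^\top\|\le j\lambda d$. This is a strictly feasible semidefinite program. Let $Z^{(j)}$ be a feasible point whose value $f_j$ is within $\xi dn$ of the optimum. Choose $j\le J$ minimizing $f_{j+1}-f_j$, and set $W_{uv}=\min\{Z^{(j)}_{uv},\mathbf 1[uv\in H]\}$.

3. **Filter.** Form the symmetric matrix indexed by $V\times\mathbb Z_q$ with entries
$$M_{(u,x),(v,x')}=\frac{W_{uv}}d\,\mathbf 1[x-x'\equiv y_{uv}].$$
Obtain $R$ from $M$ by setting to zero all eigenvalues of modulus at most $\tau$.

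4. **Seed.** Choose $v_0\in V$ uniformly, and set
$$\Lambda=\{(u,x):|R_{(u,x),(v_0,0)}|\ge1/(40n)\}^+.$$

5. **Grow.** In each of $\lceil2/\nu\rceil$ rounds, simultaneously add to $\Lambda$ every $(u,x)$ for which at least $\nu d$ edges $uv\in H$ satisfy $(v,x-y_{uv})\in\Lambda^+$.

6. **Vote.** If $\Lambda$ is empty, set $z=0$. Otherwise, draw $g_1,\dots,g_k$ independently and uniformly from $\Lambda$, and compute $f=\sum_iRe_{g_i}$. For each $u$, choose $x_u$ maximizing $\sum_{|i|\le2}f(u,x_u+i)$. Represent it by an integer of absolute value at most $(q-1)/2$, and set $z_u=hx_u$.

7. **Polish.** Set $z^0=z$ and $I=\lceil\log_2n\rceil$. For $i<I$, let $z^{i+1}_u$ be a median of the values $z^i_v+t_{uv}$ over $uv\in H$. Let $\mathcal I_u^i$ be the closed interval with center $z_u^i$ and radius $(12+i)h$. For each $u$, find the least $i$ such that $\mathcal I^i_u\cap\dots\cap\mathcal I^I_u$ is nonempty, and let $\hat s_u$ be a point of that intersection.

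### 5.3 Selection with Trusted Comparisons

Suppose that, after the attack, the learner may request $L$ fresh and honest comparisons for a few pairs. The next result shows that a number of pairs independent of $n$ doubles the tolerable corruption rate.

**Corollary 5.** *Under the assumptions of Theorem 4, $\varepsilon^{-O(1)}\log(2/\delta)$ trusted pairs suffice to output a single vector satisfying (3), with probability $1-\delta-O(1/n)$. For fixed $\varepsilon$ and $\delta$, the running time is polynomial in $n$ and $L$.*

### 5.4 Limits of Recovery

Say that an algorithm *errs by $r$* if, for some $s^*$ and some $\gamma$-bounded attack, with probability at least $1/3$ all its outputs are at distance at least $r$ from $s^*$. The following bounds hold regardless of running time.

**Theorem 6.** *Let $0<\varepsilon\le1/16$ and $\gamma\le1$, and let $G\sim G(n,d/n)$ with $d\ge C\varepsilon^{-2}\log n$.*

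1. *Every single-output algorithm errs by $c/\sqrt{dL}$. It also errs by $c\gamma/\sqrt L$ if $\gamma d\ge C\log n$.*
2. *If $\gamma\ge1/4+\varepsilon$, every single-output algorithm errs by $c$.*
3. *If $\gamma\ge1/2-\varepsilon$, every algorithm with at most $e^{cn}$ outputs errs by $c\min\{1,\sqrt{\log(1/\varepsilon)/L}\}$.*
4. *If $\gamma\ge1/2+\varepsilon$, every algorithm with at most $e^{cn}$ outputs errs by $c$.*
5. *If $\gamma\ge1/2-\varepsilon$, every algorithm with at most $2^{\lfloor1/(8\varepsilon)\rfloor-1}$ outputs errs by $c\sqrt\varepsilon$.*

**Remark.** The first bound in part 1 is the known uncorrupted rate, and part 2 is the threshold of Agarwal et al. (2020). We include both for completeness. For fixed $\varepsilon$, part 1 matches Corollary 3 when $\gamma d\ge C\log n$, and for every $\gamma$ when $d\ge\log^2n$. Parts 3 and 4 show that the error and the threshold in Theorem 4 are optimal. Part 5 shows that the list size must be at least exponential in $1/\varepsilon$ if the error is to vanish as $L$ grows.

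## 6 Discussion

On random graphs of logarithmic degree, efficient learners tolerate as much corruption as unrestricted ones. The threshold is $1/4$ for a single estimate (Corollary 3) and $1/2$ for a short list (Theorem 4), and the errors have optimal order (Theorem 6). On arbitrary graphs, cut majority already suffices for efficient recovery (Theorem 1).

Several quantitative questions remain. We have not optimized the dependence on $B$, or the factor $\varepsilon^{-2}$ in Corollary 3. The optimal list size lies between $\exp(\Omega(1/\varepsilon))$ and $\exp(\varepsilon^{-O(1)})$, and we do not determine the exponent. Finally, program (2) is simple to implement, but the constants in Algorithm 1 are far too large for practical use.

## Appendix A: Proofs

### A.1 Proofs of Theorems 1 and 2 and Corollary 3

We use two lemmas, proved in A.2 and A.3.

**Lemma 7.** *If $\hat s$ is near-stationary and $S=\{u:\Delta_u>a\}$ for some $a\in\mathbb R$, then*
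$$\sum_{uv\in H:\ u\in S,\ v\notin S}\psi(\tilde X_{uv},\hat s_u-\hat s_v)\le\tfrac12.$$

**Lemma 8.** *There is $c_0=c_0(B)>0$ such that, for $|t|\le B$, $0\le h\le2B$ and $X\sim\mathrm{Bin}(L,\sigma(t))$,*
$$\mathbb E\,\psi(X,t+h)\ge m(h):=\frac{c_0\sqrt L\,h}{1+c_0\sqrt L\,h}.$$

*Proof of Theorem 1.* Let $z=\sqrt{2\log(2n)/L}$. By Hoeffding's inequality, with probability at least $1-1/n$ every edge of $G$ satisfies $|X_{uv}/L-\sigma(t^*_{uv})|\le z$.

Suppose that two consecutive entries in the sorted list of $\Delta$ differ by more than $2z/\sigma'(B)$. Let $S$ be the set of items above this gap. An honest edge with $u\in S$ and $v\notin S$ has
$$\sigma(\hat s_u-\hat s_v)\ge\sigma(t^*_{uv})+2z\ge X_{uv}/L+z.$$
By Hoeffding's inequality again, its term in Lemma 7 is at least $1-2(2n)^{-4}$. Each forged term is at least $-1$. Cut majority makes the sum at least $1-2n^2(2n)^{-4}>1/2$, a contradiction. So all $n-1$ gaps are at most $2z/\sigma'(B)$. ∎

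*Proof of Theorem 2.* For each $S$ with $0<\pi(S)\le1/2$, define
$$\delta_S=3\sqrt{\frac{\log(e/\pi(S))}{\phi d}},\qquad b_S=2(\beta+\delta_S),\qquad h_S=\frac{2b_S}{\kappa c_0\sqrt L}.$$
Since $\pi(S)\ge n^{-2}$, we have $\delta_S\le\kappa/2$ and $b_S\le1-\kappa$. Also $\delta_S\,e(S,S^c)\ge3\sqrt{\phi d}\ge1$.

*Concentration.* We claim that, with probability at least $1-1/n$, every such $S$ with $h_S\le2B$ and every $S'\subseteq S$ satisfy
$$\sum_{uv\in G:\ u\in S,\ v\notin S}\psi\big(X_{uv},\,t^*_{uv}+h_S\mathbf 1[u\in S']\big)\ge m(h_S)\,e(S',S^c)-\delta_S\,e(S,S^c).\tag{4}$$
The terms are independent and lie in $[-1,1]$. By Lemma 8, their total mean is at least $m(h_S)e(S',S^c)$. By Hoeffding's inequality, (4) fails with probability at most
$$\exp\Big(-\frac92\cdot\frac{\operatorname{vol}(S)}d\log\frac{e\operatorname{vol}(V)}{\operatorname{vol}(S)}\Big)\le\Big(\frac{en}{|S|}\Big)^{-9|S|/2}.$$
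Here we used $\operatorname{vol}(S)/d\ge|S|$, $\operatorname{vol}(V)/d\ge n$, and the fact that $x\log(eN/x)$ increases in $N$ and in $x\le N$. There are at most $(en/j)^{2j}$ pairs $(S',S)$ with $|S|=j$. The claim follows because $\sum_{j=1}^n(en/j)^{-5j/2}\le1/n$.

*Contraction.* Fix $a\ge a_0$ with $S=\{\Delta>a\}$ nonempty, and let $S'=\{\Delta>a+h_S\}$. We show that
$$e(S',S^c)\le(1-\kappa/2)\,e(S,S^c).\tag{5}$$
If $h_S>2B$, then $S'$ is empty, because the entries of $\Delta$ differ by at most $2B$.

Otherwise, consider the sum in Lemma 7. Restoring the clean graph and records changes it by at most $2$ for each overwritten edge, and by at most $1$ for each inserted or deleted edge. The restored sum is therefore at most $\frac12+2\beta\,e(S,S^c)$. By monotonicity of $\psi$, it is at least the left side of (4). Hence
$$m(h_S)\,e(S',S^c)\le b_S\,e(S,S^c).$$
Since $b_S/m(h_S)=b_S+\kappa/2\le1-\kappa/2$, this proves (5).

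It follows that $\operatorname{vol}(S\setminus S')\ge e(S\setminus S',S^c)\ge\frac{\kappa\phi}2\operatorname{vol}(S)$. Thus $\pi(S')\le(1-\kappa\phi/2)\,\pi(S)$.

*Iteration.* Start at $a=a_0$, and replace $a$ by $a+h_S$ as long as $\pi(S)>r$. There are at most $\frac2{\kappa\phi}\log(e/r)$ steps. Each has length at most
$$\frac4{\kappa c_0\sqrt L}\Big(\beta+3\sqrt{\frac{\log(e/r)}{\phi d}}\Big).$$
So $\pi\{\Delta>a_0+Q(r)\}\le r$.

For the lower tail, replace all scores $s$ by $B-s$ and exchange wins with losses. This preserves the model, the loss and near-stationarity, and it negates $\Delta$. ∎

*Proof of Corollary 3.* Condition on $G$ being $(d,\varepsilon/3)$-typical. Its conductance is at least $1/2-\varepsilon\ge1/4$, and its minimum degree is at least $d/2$. Every $\gamma$-bounded attack has load at most
$$\beta=\frac{\gamma}{1/2-\varepsilon}\le\min\{4\gamma,\ \tfrac12-\varepsilon\}.$$
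Apply Theorem 2 with $\kappa=\varepsilon$. Since $\pi(\{u\})\ge1/(2n)$ for all $u$,
$$\operatorname{dist}(\hat s,s^*)^2\le4\int_0^1Q(r)^2\,dr\le\frac{C(\gamma^2+1/d)}{\varepsilon^4L}.\qquad∎$$

### A.2 Proof of Lemma 7

By antisymmetry of $\psi$, the sum in question equals $\sum_{u\in S}\partial_u\mathcal L(\hat s)$. It also equals $-\sum_{u\notin S}\partial_u\mathcal L(\hat s)$.

If $a\ge0$, every $u\in S$ has $\hat s_u>s^*_u\ge0$, so the first expression is at most $1/2$. If $a<0$, every $u\notin S$ has $\hat s_u<s^*_u\le B$, so the second is at most $1/2$. ∎

### A.3 Proof of Lemma 8

Let $D=Y_{t+h}-X$, with the two variables independent. Then $\mathbb E\,\psi(X,t+h)=\mathbb E\operatorname{sign}D$. Put $z=h\sqrt L$ and $c_1=\sigma'(3B)$. We have $\mathbb ED\ge c_1Lh$ and $2c_1L\le\operatorname{Var}D\le L/2$. Chebyshev's inequality gives
$$\mathbb E\operatorname{sign}D\ge1-(c_1z)^{-2}.$$
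For $z\ge z_0:=2/c_1^2$, this is at least $z/(1+z)$.

For smaller $z$, write $D$ as a sum of $L$ independent variables with values in $\{-1,0,1\}$. Each takes the value $1$ with $e^h$ times the probability of $-1$. Hence $\Pr[D=j]=e^{hj}\Pr[D=-j]$, and
$$\mathbb E\operatorname{sign}D=\mathbb E\tanh(h|D|/2).$$
The fourth central moment of $D$ is at most $3(\operatorname{Var}D)^2+4\operatorname{Var}D$. So $\mathbb ED^4\le C(\mathbb ED^2)^2$, and the Paley–Zygmund inequality gives $\Pr[D^2\ge c_1L]\ge c$. Therefore $\mathbb E\operatorname{sign}D\ge c_2\min\{1,z\}$ for some $c_2=c_2(B)\in(0,1]$. For $z\le z_0$, this is at least $c_2z/z_0$. Take $c_0=c_2/z_0$. ∎

### A.4 Proof of Theorem 4

Call a clean record *noisy* if its clipped logit differs from $t^*_{uv}$ by more than $h$. This requires $|X_{uv}/L-\sigma(t^*_{uv})|>\sigma'(B)h$, which has probability at most $\eta$ by Hoeffding's inequality. For $K$ large enough, with probability $1-O(1/n)$ the graph $G$ is $(d,\lambda)$-typical and every item has at most $2\eta d$ noisy records. Fix such data and any $\gamma$-bounded attack.

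Call an edge *accurate* if it is honest and not noisy. Let $x^*_u$ be an integer nearest to $s^*_u/h$. The following properties hold.

- **(P1)** Every accurate edge has $|y_{uv}-(x^*_u-x^*_v)|\le2$. Indeed, the left side is an integer and is at most $5/2$.
- **(P2)** Every item has at least $(1+\varepsilon)d/2$ accurate edges and at most $(1-\varepsilon)d/2$ other edges in $G\cup H$. Its degree in $H$ is at most $2d$. This follows from the degree bounds, the attacker's budget and $\lambda+2\eta\le\varepsilon/2$.
- **(P3)** Every cut has at least $\frac\varepsilon4d\min\{|S|,|S^c|\}$ accurate edges. This follows from (1), (P2) and $\lambda\le\varepsilon/8$.

Call an item *sound* if its accurate edges have total $W$-weight at least $(\frac12+\frac\varepsilon4)d$. We use three lemmas, proved in A.5–A.7.

**Lemma 9.** *All but $\eta n$ items are sound.*

**Lemma 10.** *Let $1\le j\le J$, and let $Z$ be symmetric and entrywise nonnegative, with $\|Z-\frac jn\mathbf 1\mathbf 1^\top\|\le j\lambda$. Every Hermitian matrix $N$ with $|N_{uv}|\le Z_{uv}$ has at most $256j^4/\tau^4$ eigenvalues of modulus greater than $\tau$.*

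**Lemma 11.** *Suppose that, for some $a\in\mathbb R$, the input to Step 7 satisfies $|z_u-s^*_u-a|\le12h$ for all but $\varepsilon n/4$ items. Then the output satisfies $\operatorname{dist}(\hat s,s^*)\le Ch$.*

*The filtered matrix.* By (P2), $\|M\|\le2$. By construction, $\|M-R\|\le\tau$. The Fourier transform on $\mathbb Z_q$ splits $M$ into $q$ Hermitian blocks of size $n$, whose entries have modulus $W_{uv}/d$. Apply Lemma 10 to each block, with $Z=Z^{(j)}/d$. This gives $\|R\|_{\mathrm F}^2\le4q\cdot256J^4/\tau^4=qF^2$.

The matrix $M$ commutes with the shift $(u,x)\mapsto(u,x+1)$, so $R$ does too. The norm of the column $Re_{(v,x)}$ therefore does not depend on $x$. Consequently,
$$\sum_v\|Re_{(v,x_v)}\|^2\le F^2\qquad\text{for every }x\in\mathbb Z_q^V.\tag{6}$$

*The seed.* Let $\Gamma^*=\{(u,x^*_u):u\in V\}$. By (P1) and Lemma 9,
$$\mathbf 1_{(\Gamma^*)^+}^\top R\,\mathbf 1_{\Gamma^*}\ge\mathbf 1_{(\Gamma^*)^+}^\top M\,\mathbf 1_{\Gamma^*}-\sqrt5\,\tau n\ge\Big(\frac{1-\eta}2-\sqrt5\,\tau\Big)n\ge\frac n4.$$
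The left side is a sum of $5n^2$ entries of $R$. Call an entry *heavy* if its modulus is at least $1/(40n)$. The entries that are not heavy contribute at most $n/8$. By Cauchy–Schwarz and (6), the sum has at least $n^2/(64F^2)$ heavy entries. They involve at least $n^2/(320F^2)=2\alpha n^2$ ordered pairs $(u,v)$. So at least an $\alpha$ fraction of the items $v$ occur with at least $\alpha n$ items $u$.

Given $v_0$, define
$$\bar x_u=x^*_u-x^*_{v_0},\qquad\Gamma=\{(u,\bar x_u):u\in V\},\qquad S=\{u:(u,\bar x_u)\in\Lambda\}.$$
By shift invariance, Step 4 gives $|S|\ge\alpha n$ with probability at least $\alpha$. By (6), $\mathbb E|\Lambda|\le5\cdot1600F^2n$. By Markov's inequality, $|\Lambda|>25n/\alpha^2$ has probability at most $\alpha/2$. Thus, with probability at least $\alpha/2$,
$$|S|\ge\alpha n\qquad\text{and}\qquad|\Lambda|\le25n/\alpha^2.$$
Condition on such a choice of $v_0$.

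*Growth.* Suppose that a round of Step 5 starts with $|S|\le(1-\alpha)n$. By (P3), at least $2\nu dn$ accurate edges leave $S$. Degrees are at most $2d$, so at least $\nu n/2$ items outside $S$ have $\nu d$ or more accurate edges into $S$. By (P1), each of these items joins $S$. Hence $|S|>(1-\alpha)n$ at the end of Step 5.

In one round, each element of $\Lambda^+$ supports at most $2d$ pairs $(u,x)$. So at most $10|\Lambda|/\nu$ pairs are added. At the end of Step 5 we have $|\Lambda|\le N_0n$, where
$$N_0=25\alpha^{-2}(11/\nu)^{\lceil2/\nu\rceil}.$$

*The vote.* With probability at least $(2N_0)^{-k}$, all of $g_1,\dots,g_k$ lie in $\Gamma\cap\Lambda$. Conditioned on this event, they are independent and uniform on that set. Put $\bar f=(|S|/k)f$, a rescaling that does not affect Step 6. By (6),
$$\mathbb E\bar f=R\,\mathbf 1_{\Gamma\cap\Lambda},\qquad\mathbb E\|\bar f-\mathbb E\bar f\|^2\le nF^2/k\le\tau^2n/2.$$
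So, with conditional probability at least $1/2$,
$$\|\bar f-M\mathbf 1_\Gamma\|\le\|\bar f-\mathbb E\bar f\|+\|(R-M)\mathbf 1_{\Gamma\cap\Lambda}\|+\|M\mathbf 1_{\Gamma\setminus\Lambda}\|\le(2\tau+2\sqrt\alpha)\sqrt n\le3\tau\sqrt n.$$
In that case, all but $576\tau^2n/\varepsilon^2=\eta n$ items $u$ satisfy $\|(\bar f-M\mathbf 1_\Gamma)(u,\cdot)\|\le\varepsilon/8$.

Fix a sound item $u$ with this property, and consider sums over windows of five consecutive labels. By (P1), the window centered at $\bar x_u$ has $M\mathbf 1_\Gamma$-sum at least $\frac12+\frac\varepsilon4$. A window whose center is at cyclic distance five or more from $\bar x_u$ receives nothing from accurate edges. By (P2), its sum is at most $\frac12-\frac\varepsilon2$.

Passing to $\bar f$ changes each window sum by at most $\sqrt5\,\varepsilon/8$, which is less than half the gap $3\varepsilon/4$. So $x_u$ is within cyclic distance four of $\bar x_u$. Since $|\bar x_u|+4\le(q-1)/2$, the same bound holds for the integer representatives. Therefore
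$$|z_u-s^*_u+hx^*_{v_0}|\le5h\qquad\text{for all but }2\eta n\text{ items}.\tag{7}$$

Overall, (7) holds with probability at least $\frac\alpha4(2N_0)^{-k}$. This is at least $\exp(-\varepsilon^{-K})$ for $K$ large enough. Lemma 11 then gives (3). Each step works with matrices of order at most $nq$, or with subsets of $V\times\mathbb Z_q$, so the running time is as claimed. ∎

### A.5 Proof of Lemma 9

All values $f_j$ lie in $[0,2dn]$. The chosen index therefore satisfies $f_{j+1}-f_j\le2dn/J\le\xi dn$.

Because $G$ is typical, $Z^{(j)}+A$ is feasible for program $j+1$. Its value is
$$f_j+\sum_u\ \sum_{v:\,uv\in G\cap H}(1-W_{uv}),$$
and this is at most $f_{j+1}+\xi dn$. So the double sum is at most $2\xi dn$. At most $8\xi n/\varepsilon=\eta n$ items have an inner sum greater than $\varepsilon d/4$. Accurate edges lie in $G\cap H$, so all other items are sound by (P2). ∎

### A.6 Proof of Lemma 10

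Suppose that there are $r\ge1$ such eigenvalues. Let the columns of $U\in\mathbb C^{n\times r}$ be corresponding orthonormal eigenvectors. Let $D$ be the diagonal matrix of the signs of these eigenvalues, and put $P=UDU^*$. Write $a_u$ for row $u$ of $U$ and $w_u=\|a_u\|$, so that $\sum_uw_u^2=r$. Zero rows are omitted from the sums below.

We have $\tau r\le\operatorname{tr}(NP)\le\sum_{u,v}Z_{uv}|P_{uv}|$. By Cauchy–Schwarz,
$$\tau^2r^2\le\Big(\sum_{u,v}Z_{uv}w_uw_v\Big)\Big(\sum_{u,v}Z_{uv}\frac{|P_{uv}|^2}{w_uw_v}\Big).$$
The first factor is at most $\|Z\|r\le2jr$.

For the second, let $E_u=a_u^*a_u/w_u$. Then $\|E_u\|_{\mathrm F}=w_u$ and $|P_{uv}|^2/(w_uw_v)=\langle E_u,DE_vD\rangle$. The hypothesis on $Z$ bounds the second factor by
$$\frac jn\Big\|\sum_uE_u\Big\|_{\mathrm F}^2+j\lambda r.$$

Put $w=(\sqrt r/n)^{1/2}$. The matrices $E_u$ with $w_u\le w$ have total Frobenius norm at most $nw$. The remaining ones sum to a positive semidefinite matrix bounded by $U^*U/w=I/w$, so their sum has Frobenius norm at most $\sqrt r/w$. Hence $\|\sum_uE_u\|_{\mathrm F}^2\le4n\sqrt r$, and
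$$\tau^2r^2\le8j^2r^{3/2}+2j^2\lambda r^2\le8j^2r^{3/2}+\tau^2r^2/2.$$
This gives $\sqrt r\le16j^2/\tau^2$. ∎

### A.7 Proof of Lemma 11

Let $U_i=\{u:s^*_u+a\notin\mathcal I_u^i\}$. By assumption, $|U_0|\le\varepsilon n/4$.

Suppose that $u$ has fewer than $\varepsilon d/2$ neighbors in $U_i$ in the graph $G$. By (P2), a strict majority of its edges in $H$ are accurate and end outside $U_i$. Each such edge gives a value $z^i_v+t_{uv}$ within $(13+i)h$ of $s^*_u+a$. Hence $u\notin U_{i+1}$.

Therefore, if $|U_i|\le\varepsilon n/4$, the vector $(A-\frac dn\mathbf 1\mathbf 1^\top)\mathbf 1_{U_i}$ is at least $\varepsilon d/4$ at every coordinate in $U_{i+1}$. Typicality gives
$$|U_{i+1}|\le16\lambda^2|U_i|/\varepsilon^2\le|U_i|/2.$$
By induction, $|U_i|<2^{-i}n$. In particular, $U_I$ is empty.

Let $i_u$ be the least index such that $u\notin U_i$ for all $i_u\le i\le I$. The intervals from index $i_u$ onward all contain $s^*_u+a$, so Step 7 chooses an index at most $i_u$. Thus $\hat s_u\in\mathcal I^{i_u}_u$, and
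$$|\hat s_u-s^*_u-a|\le2(12+i_u)h.$$
For $i\ge1$, at most $|U_{i-1}|\le2^{1-i}n$ items have $i_u=i$. Summing the squared errors proves the lemma. ∎

### A.8 Proof of Corollary 5

Run Steps 1–6 independently $\ell=\lceil\exp(\varepsilon^{-K})\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the resulting vectors $z$ satisfies (7).

Draw $O(\eta^{-2}\log(4\ell/\delta))$ independent uniform pairs $(u,v)\in V^2$. Compute $t_{uv}$ from trusted comparisons as in Step 1, with $t_{uu}=0$. Say that $z$ *fails* on a pair if $|z_u-z_v-t_{uv}|>11h$, and select the vector with the fewest failures.

A vector satisfying (7) has failure probability at most $5\eta$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $\ell$ empirical failure rates are within $\eta$ of their means. The selected vector then has failure probability at most $7\eta$.

A trusted record is noisy with probability at most $\eta$. So at most an $8\eta$ fraction of the pairs satisfy
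$$|(z_u-s^*_u)-(z_v-s^*_v)|>12h.$$
For some $v$, this inequality holds for at most $8\eta n\le\varepsilon n/4$ items $u$. Apply Step 7 to the selected vector, and use Lemma 11 with $a=z_v-s^*_v$. ∎

### A.9 Proof of Theorem 6

Write $P_t=\mathrm{Bin}(L,\sigma(t))$. Since $\sigma'\le1/4$,
$$\mathrm{KL}(P_t\|P_{t'})\le L(t-t')^2/8.\tag{8}$$
The next lemma adapts the usual coupling argument of robust statistics to per-item budgets.

**Lemma 12.** *Let $\mathcal S\subset[0,B]^n$ be a finite set with pairwise distances at least $2r$. Let $Q_{uv}$ be a law for the record of each pair. Suppose that, for all $s\in\mathcal S$ and all $u$,*
$$\frac1{n-1}\sum_{v\ne u}\mathrm{TV}(Q_{uv},P_{s_u-s_v})\le\gamma-a,\tag{9}$$
*where $a>0$ and $a^2d/\gamma\ge C\log n$. Then, for $n$ large, every algorithm with at most $|\mathcal S|/2$ outputs errs by $r$.*

*Proof.* Independently on each edge, the attacker uses a maximal coupling to turn the clean record into a sample from $Q_{uv}$. If the result exceeds its budget, it changes nothing.

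Put $\bar d=(n-1)d/n$. The number of changes at $u$ is a sum of independent indicators with mean at most $(\gamma-a)\bar d$. By Chernoff bounds, with probability $1-O(1/n)$ every $u$ has at most $(\gamma-a/2)\bar d$ changes and satisfies $\gamma\deg(u)\ge(\gamma-a/2)\bar d$. So, for every $s\in\mathcal S$, the observation is within total variation $O(1/n)$ of one fixed law.

Each output is at distance less than $r$ from at most one member of $\mathcal S$. Averaging over $\mathcal S$ shows that some member has success probability at most $1/2+O(1/n)$. ∎

The assumption $n\ge d\ge C\varepsilon^{-2}\log n$ makes $n$ large, and makes each lower-order term below smaller than $\varepsilon/2$. In parts 2–5 we take $\gamma$ equal to its stated lower bound and $a=\varepsilon/2$.

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{0,1\}^n$ of size $e^{\Omega(n)}$ whose members have $\lfloor n/2\rfloor$ ones and pairwise Hamming distance at least $n/8$. For $0<\theta\le1$, the members of $\theta\mathcal C$ have equal means, so their pairwise distances are at least $\theta/3$.

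*Part 1.* Without an attack, (8) bounds the divergence of the law under $s\in\theta\mathcal C$ from the law under $0$ by $ndL\theta^2/32$. Fano's inequality with $\theta=c/\sqrt{dL}$ gives the first bound.

For the second, take $\mathcal S=\theta\mathcal C$ with $\theta=\gamma/\sqrt L$, and $Q_{uv}=P_0$. By (8) and Pinsker's inequality, each total variation distance is at most $\gamma/4$. Apply Lemma 12 with $a=\gamma/2$.

*Part 2.* Take $\mathcal S=\{0,\mathbf 1_S\}$ with $|S|=\lfloor n/2\rfloor$. Let $Q_{uv}$ be the equal mixture of the two possible laws of the record. The left side of (9) is at most $1/4+O(1/n)$.

*Part 3.* Take $\mathcal S=\theta\mathcal C$ with $\theta=\min\{1,\sqrt{\log(1/\varepsilon)/L}\}$, and $Q_{uv}=P_0$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and (8) give
$$1-\mathrm{TV}(P_0,P_{\pm\theta})\ge\tfrac12\varepsilon^{1/8}\ge4\varepsilon.$$
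Each item differs in score from at most $\lceil n/2\rceil$ others. So the left side of (9) is at most $1/2-2\varepsilon+O(1/n)$.

*Part 4.* Take $\mathcal S=\mathcal C$ and $Q_{uv}=P_0$. The left side of (9) is at most $1/2+O(1/n)$.

*Part 5.* Let $m=\lfloor1/(8\varepsilon)\rfloor$. Divide the items into $2m$ groups $V_1,V_1',\dots,V_m,V_m'$ whose sizes differ by at most one. For $b\in\{0,1\}^m$, assign score $b_i$ to $V_i$ and score $1-b_i$ to $V_i'$. Between $V_i$ and $V_i'$, take $Q_{uv}=\frac12(P_1+P_{-1})$. On all other pairs, take $Q_{uv}=P_0$.

Consider $u\in V_i\cup V_i'$. Its total variation terms vanish within its own group, and are at most $1/2$ toward the twin group. For each $j\ne i$, they vanish on one of $V_j$ and $V_j'$, because one of these groups has the same score as $u$. The left side of (9) is therefore at most
$$\frac{m-1/2}{2m}+O(m/n)\le\frac12-2\varepsilon+O(m/n).$$

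The difference of two distinct score vectors is $1$ on some group and $-1$ on its twin. Their squared distance is thus at least $2\lfloor n/(2m)\rfloor/n\ge1/(2m)\ge4\varepsilon$. Lemma 12 applies with $|\mathcal S|=2^m$ and $r=\sqrt\varepsilon$. ∎

## Appendix B: Computing a Near-Stationary Point

The derivative $\partial_t\psi(k,t)$ is the sum of the densities of $Z_{(k)}$ and $Z_{(k+1)}$, omitting the indices $0$ and $L+1$. The densities of all $L$ order statistics sum to $L\sigma'(t)\le L/4$. So $\nabla\mathcal L$ is Lipschitz with constant $\mu=nL$.

Let $s^+$ be the projection of $s-\nabla\mathcal L(s)/\mu$ onto $[0,B]^n$. Then $-\nabla\mathcal L(s^+)$ is within distance $2\mu\|s^+-s\|$ of the normal cone of the box at $s^+$. Hence $s^+$ is near-stationary if $\|s^+-s\|\le1/(4n\mu)$.

Every other step decreases $\mathcal L$ by at least $\frac\mu2\|s^+-s\|^2\ge1/(32n^2\mu)$. The values of $\mathcal L$ on the box span an interval of length at most $n^2B$. The iteration therefore reaches a near-stationary point within $O(n^5LB)$ steps.
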